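# Denoising meets Gradient Clipping: Near-Minimax Rates of DP-SGD for Diffusion Models of Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Private diffusion models are trained by running DP-SGD on a denoising loss, usually after averaging each record's gradient over $K$ noise draws. We determine, up to logarithmic factors, the best total variation error attainable from these noisy gradients, over all networks, optimizers and numbers of steps. The data have a periodic $\beta$-Hölder density, bounded below, in a fixed dimension $d$, and the privacy noise multiplier is at least one. With $n$ records, privacy level $\epsilon$ and uniformly sampled diffusion times, the error is the private minimax rate plus $(n\epsilon K^{1/4})^{-\beta/(\beta+d+1/2)}$. If gradients are almost never clipped, the extra term is $(n\epsilon K)^{-\beta/(\beta+d+2)}$. Hence active clipping can improve the rate polynomially, and longer training cannot replace noise multiplicity. With enough draws, or with one draw and log-uniform noise levels, projected DP-SGD on an explicit score network attains the private minimax rate up to logarithms.

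## 1 Introduction

Diffusion models [10] are usually made differentially private by training them with DP-SGD [1]. Experiments single out two design choices: the distribution of the noise level, and the *noise multiplicity* $K$, which is the number of noisy copies of a record whose gradients are averaged before clipping [6, 9]. Neither changes the expected gradient once the loss is reweighted. Without privacy, their effect on the variance can be removed by training longer.

Huang and Tang [11] began the error analysis of this method. Under a strong convexity-type condition, they bound the limiting training loss of normalized DP-SGD with singleton batches. Their bound contains a term of order one and does not concern the generated distribution. Gao, Hung, Wu and Yu [8] then built a nearly minimax private diffusion model, using the exponential mechanism in place of DP-SGD.

This leaves open how well a distribution can be learned from private gradients of the denoising loss. We answer that question for smooth densities.

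### 1.1 Our Contributions

We consider periodic $\beta$-Hölder densities bounded below, a fixed data dimension $d$, and a noise multiplier $\sigma\ge1$. All rates are up to logarithmic factors. The best total variation error of an unrestricted private algorithm is

$$R_*=n^{-\beta/(2\beta+d)}+(n\epsilon)^{-\beta/(\beta+d)}.$$

Suppose the noise variance falls below a small level $u$ with probability about $u^a$, where $0\le a\le1$. We show that the best error attainable from DP-SGD gradients is $R_*$ plus one more term, listed in Table 1.

| noise levels | $a$ | clipping may be active | clipping is rare |
|---|---|---|---|
| uniform diffusion time | $1$ | $(n\epsilon K^{1/4})^{-\frac{\beta}{\beta+d+1/2}}$ | $(n\epsilon K)^{-\frac{\beta}{\beta+d+2}}$ |
| uniform standard deviation | $1/2$ | $(n\epsilon K^{1/2})^{-\frac{\beta}{\beta+d+1/2}}$ | $(n\epsilon K)^{-\frac{\beta}{\beta+d+1}}$ |
| log-uniform | $0$ | none | none |

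Table 1: The error added to $R_*$, with matching upper and lower bounds.

There are three consequences.

1. **Multiplicity is a statistical resource.** When the privacy term dominates $R_*$, attaining $R_*$ requires $K$ of order $(n\epsilon)^{2a/(\beta+d)}$, for every architecture and training length.
2. **Ordinary training can be optimal.** At that multiplicity, the last iterate of projected DP-SGD on an explicit network attains $R_*$ when used in the continuous-time reverse diffusion.
3. **Clipping carries information.** For $a>1/4$ and polynomially smaller $K$, the optimal privacy term requires active clipping. Our procedure for this regime uses specially designed networks and post-processes their noisy gradients.

Appendix A discusses earlier work.

## 2 Preliminaries

Constants $c,C>0$ may depend on $d,\beta,a$ and on fixed numbers $L,A\ge2$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$. Throughout, $n$ is sufficiently large and

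$$1/n\le\epsilon\le1,\qquad n^{-A}\le\delta\le n^{-2},\qquad 1\le K\le n^A .$$

### 2.1 Denoising Diffusion Probabilistic Models

After rescaling, the DDPM input $\sqrt{\bar\alpha}\,x+\sqrt{1-\bar\alpha}\,Z$ becomes $x+\sqrt t\,Z$, where $Z\sim\mathcal N(0,I_d)$ and $t=(1-\bar\alpha)/\bar\alpha$. A network $f_\theta(t,y)$ is trained to predict $Z$. The law $\nu$ of $t$ is called the *schedule*.

**Definition 1** (Gradient with multiplicity $K$)**.** *For a weight $w(t)\ge0$ and independent draws $t_k\sim\nu$, $Z_k\sim\mathcal N(0,I_d)$, the gradient of a record $x$ is*

$$G(x)=\frac1K\sum_{k=1}^K\nabla_\theta\,\frac{w(t_k)}2\big|f_\theta(t_k,x+\sqrt{t_k}Z_k)-Z_k\big|^2. \tag{1}$$

A network is any measurable map that is differentiable in a finite-dimensional parameter $\theta$.

### 2.2 Differential Privacy and Algorithms

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one record.

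Let $\Gamma$ be either clipping, $\Gamma(g)=g/\max(1,|g|)$, or the normalization $\Gamma(g)=g/(1+|g|)$ of DP-NSGD [11, 21]. Other thresholds and normalization parameters are obtained by rescaling $w$.

**Definition 2** (Private denoising procedure)**.** *Fix a number of steps $T$, a sampling rate $q$ and a noise multiplier $\sigma\ge1$. At step $j$, the procedure chooses a network, a parameter and a weight, using its earlier observations and its own randomness. It then observes*

$$O_j=\sum_{i\in B_j}\Gamma(G(X_i))+\mathcal N(0,\sigma^2I), \tag{2}$$

*with fresh, unobserved draws in (1). The unobserved batch $B_j$ is either a Poisson sample of rate $q$, or one uniform index, in which case $q=1/n$. The output is any distribution $\hat p$ computed from the observations.*

*We require $(T,q,\sigma)$ to be* calibrated*: the sequence (2) is $(\epsilon,\delta)$-DP whatever vectors of norm at most one the records contribute. The procedure* rarely clips *if $\Gamma$ is clipping and $\Pr[|G(x)|>1]\le n^{-6}$ for every $x\in[0,1)^d$, every step and every history.*

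This covers DP-SGD, DP-NSGD, private Adam and weight averaging, followed by any sampler. It does not cover data augmentation.

**Lemma 3** (Calibration)**.** *Every calibrated triple satisfies $q^2T/\sigma^2\le9\epsilon^2$. Conversely, singleton batches with $\sigma=C\sqrt{\log n}$ and $T=\lfloor c(n\epsilon)^2/\log n\rfloor$ are calibrated.*

## 3 Main Result

The records $X_1,\dots,X_n$ are independent with density $p$ on $[0,1)^d$.

**Assumption 4** (Smooth density)**.** *For a fixed $\beta>0$, the periodic extension of $p$ has $\beta$-Hölder norm at most $L$, and $1/L\le p\le L$.*

The *risk* of a procedure is the supremum of $\mathbb E\,\mathrm{TV}(\hat p,p)$ over these densities. The next two assumptions concern the schedule and share an exponent $a\in[0,1]$.

**Assumption 5** (Few low-noise draws)**.** *For every $u>0$, $\nu((0,u])\le Lu^a$.*

This is used only for lower bounds. It holds with $a=1$ for the simplified DDPM objective with $N$ equally likely steps whose variances are at least $1/(LN)$.

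**Assumption 6** (Enough low-noise draws)**.** *The schedule has a density $\nu'$ with $\nu'(t)\ge t^{a-1}/(L\log^2n)$ on $[n^{-2},\log n]$.*

This is used only for upper bounds. Both assumptions hold for the rows of Table 1, namely $\log(1+t)$ uniform on $[0,\log n]$, $\sqrt t$ uniform on $[0,\sqrt{\log n}]$, and $t$ log-uniform on $[n^{-2},\log n]$.

Define

$$\tau(h)=\min\{1,Kh^{2a}\},\qquad \gamma_a=\min\{1,1/(4a)\},$$

$$R(\gamma)=R_*+(n\epsilon K^\gamma)^{-\beta/(\beta+d+2a\gamma)},$$

with $\gamma_0=1$. Roughly, $\tau(h)$ is the chance that one of a record's $K$ draws has noise below the resolution $h$.

The lower bounds come from limiting how much a clipped gradient can react when a record moves. Let $\mathcal G_x$ be the law of $\Gamma(G(x))$. For a signed measure $D$, let $\|D\|_{(i)}$ be the supremum of $\int F\,dD$ over real functions $F$ whose derivatives of orders $0,\dots,i$ are bounded by one in operator norm.

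**Lemma 7** (Main Sensitivity Lemma)**.** *Suppose Assumption 5 holds. Partition $[0,1)^d$ into cubes $Q$ of side $h\ge1/(2n)$, and put $\operatorname{osc}(Q)=\sup_{x,x'\in Q}\|\mathcal G_x-\mathcal G_{x'}\|_{(1)}$. For every network, parameter and weight,*

$$\Big(h^d\sum_Q\operatorname{osc}(Q)^2\Big)^{1/2}\le C\,\tau(h)^{\gamma_a}\log n .$$

Given the noisy inputs, the gradient is affine in the clean record. Its clipped version can therefore change quickly only near one hyperplane. The matching upper bound places such hyperplanes at random and reconstructs the density by tomography.

**Theorem 8** (Main Result)**.** *Under Assumptions 4–6, the smallest risk of a private denoising procedure is $\tilde\Theta(R(\gamma_a))$. It is attained with singleton batches, for either choice of $\Gamma$.*

**Theorem 9** (Training with rare clipping)**.** *Under Assumptions 4–6, the smallest risk of a private denoising procedure that rarely clips is $\tilde\Theta(R(1))$. It is attained by training the network (10) with projected DP-SGD on singleton batches, and running the continuous-time reverse diffusion with the last iterate.*

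**Corollary 10.**

1. *Let $K=1$, and suppose Assumptions 4 and 5 hold with $a\ge1/4$. Even without Assumption 6, the smallest risk of a private denoising procedure is*
$$\tilde\Theta\big(n^{-\beta/(2\beta+d)}+(n\epsilon)^{-\beta/(\beta+d+1/2)}\big).$$
2. *Suppose Assumptions 4–6 hold and $\epsilon\le n^{-\beta/(2\beta+d)}$. A private denoising procedure can have risk $\tilde O(R_*)$ if and only if $K\ge(n\epsilon)^{2a/(\beta+d)}/\operatorname{polylog}n$. In that case the training method of Theorem 9 has this risk.*

The first part applies to the objective and algorithm of [11], run with fresh noise draws. Their privacy term is at best that of a problem with half a dimension more. Appendix B contains the proofs.

## 4 Conclusion

For smooth periodic densities bounded below, and schedules satisfying Assumptions 5 and 6, the private error depends on the chance that a single clipped gradient contains a sufficiently clean copy of its record. More steps cannot raise that chance, whereas more draws or a different schedule can. Our constants depend on $d$, and the upper bounds use known smoothness and purpose-built networks. Growing dimension and guarantees for standard architectures remain open here.

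## A Literature Review

Dockhorn et al. [6] introduced noise multiplicity as a way to reduce variance. Both [6] and [9] observed that private training is sensitive to the distribution of noise levels. Without privacy, the continuous-time likelihood objective is invariant to the schedule apart from its endpoints [14], and diffusion models attain nearly minimax rates [18].

Rates of the form $R_*$ are known in private density estimation [4, 16]. Gao et al. [8] obtain nearly optimal private score estimates and samplers for sub-Gaussian laws whose scores have Hölder exponent at most one. Their class is not contained in ours. Our results concern DP-SGD itself, cover every $\beta>0$, and identify a cost that is absent for unrestricted private algorithms.

Clipping is often analyzed as a source of bias [15]. Lower bounds for private gradient oracles appear in [17], but they concern running time in convex optimization. Ours hold for any running time.

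Several ingredients below are known: coupling in Assouad's method [2], a chain rule for Hellinger distance [12], the identity between denoising loss and likelihood [5, 19], and statistical tomography [13]. To our knowledge, Lemma 7, the use of clipped denoising gradients for tomography, and the resulting rates are new.

## B Detailed Proofs

### B.1 Proof of Lemma 3

Let one record contribute $+1$ or $-1$, and let all others contribute $0$. The sum $W=\sum_jO_j$ has mean $\pm qT$ and variance at most $2T\sigma^2$. Call its two densities $g_+,g_-$.

Privacy gives $|g_+-g_-|\le\tanh(\epsilon/2)(g_++g_-)+r$, where $r=(g_+-e^\epsilon g_-)_++(g_--e^\epsilon g_+)_+$ has integral at most $2\delta$. Hence

$$\Delta:=\int\frac{(g_+-g_-)^2}{g_++g_-}\le\frac{\epsilon^2}2+4\delta\le1.$$

By Cauchy–Schwarz, $4q^2T^2\le2\Delta(q^2T^2+2T\sigma^2)$. Thus $q^2T/\sigma^2\le2\Delta\le9\epsilon^2$.

Conversely, the Gaussian mechanism with sensitivity $2$ and $\sigma=C\sqrt{\log n}$ is $(1/2,\delta/(2n))$-DP. Applied to one uniformly chosen record, it is $(1/n,\delta/(2n^2))$-DP [3]. By advanced composition [7], $T\le n^2$ such steps are $(\sqrt{2T\log(2/\delta)}/n+2T/n^2,\delta)$-DP. □

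### B.2 Proof of Lemma 7

Put $Y_k=x+\sqrt{t_k}Z_k$. Substituting $Z_k=(Y_k-x)/\sqrt{t_k}$ in (1) gives

$$G(x)=b+Mx, \tag{3}$$

where the vector $b$ and the matrix $M$ depend only on $(t_k,Y_k)_{k\le K}$. Define

$$\ell=\Big(1+\sum_k1/t_k\Big)^{-1/2}\le1 .$$

Given the $t_k$, let $g_x$ be the Gaussian density of $Y=(Y_k)_k$. Moving $x$ by $v$ shifts this Gaussian by at most $|v|/\ell$ standard deviations.

**Step 1: fixed noise levels.** Condition on the $t_k$. We claim that the conditional oscillations satisfy

$$h^d\sum_Q\operatorname{osc}(Q)^2\le C\min(1,h/\ell). \tag{4}$$

We may assume $h\le\ell$. Both choices of $\Gamma$ satisfy $|\Gamma(v)-\Gamma(v')|\le2|v-v'|/|v|$.

Fix $Y=y$. If $M\ne0$, let $u$ be a top left singular vector of $M$, and let $H_y$ be the hyperplane $\{x:\langle u,b+Mx\rangle=0\}$. Then $|b+Mz|\ge\|M\|\operatorname{dist}(z,H_y)$ for all $z$. If $z$ is the center of $Q$ and $x\in Q$, it follows that

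$$|\Gamma(b+Mx)-\Gamma(b+Mz)|\le C\psi_y(z),\qquad \psi_y(z):=\min\{1,h/\operatorname{dist}(z,H_y)\}.$$

When $M=0$, set $\psi_y=0$. Since $\int|g_x-g_z|\le Ch/\ell$, Jensen's inequality gives

$$\operatorname{osc}(Q)^2\le C(h/\ell)^2+C\int\psi_y(z)^2g_z(y)\,dy .$$

Cover the unit cube by at most $C\ell^{-d}$ blocks of side $\ell$, and consider a block with center $z_0$. For $z$ in the block, $g_z/g_{z_0}\le e^{C|N|}$, where $N$ is the normalized sum $\sum_k(Y_k-z_0)/t_k$, a standard $d$-dimensional Gaussian under $g_{z_0}$. Therefore $\int\sup_zg_z\le C$, with the supremum taken over the block.

Some coordinate of the unit normal to $H_y$ has size at least $d^{-1/2}$. Along a line of cube centers in that coordinate direction, the signed distances to $H_y$ form an arithmetic progression with step at least $h/\sqrt d$. The sum of $\psi_y^2$ on the line is thus at most $C$.

A block meets at most $C(\ell/h)^{d-1}$ such lines. The integral terms therefore contribute at most $Ch^d\ell^{-d}(\ell/h)^{d-1}=Ch/\ell$, proving (4).

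**Step 2: averaging over noise levels.** For $a>0$, Assumption 5 gives

$$\mathbb E\min(1,h^2/t)^a\le\int_0^1\min(1,Lh^{2a}/v)\,dv\le Ch^{2a}\log n .$$

The function $\min(1,\cdot)^a$ is subadditive, so

$$\mathbb E\min(1,h/\ell)^{2a}\le C\tau(h)\log n. \tag{5}$$

This is also true for $a=0$. By Minkowski's inequality and (4), the quantity in the lemma is at most $C\,\mathbb E\min(1,h/\ell)^{1/2}$. For $a\le1/4$, apply (5) directly. For $a>1/4$, apply Jensen's inequality with exponent $1/(4a)$ and then (5). □

When clipping is rare, a second-order bound also holds.

**Lemma 11.** *In the setting of Lemma 7, suppose the procedure rarely clips. Put $\kappa=\mathbb E\min(1,h/\ell)^2$, so that $\kappa\le C\tau(h)\log n$ by (5). If $x,x',x+v,x'-v$ lie in one cube $Q$, then*

$$\|\mathcal G_x-\mathcal G_{x'}\|_{(1)}\le C\sqrt\kappa,\qquad \|\mathcal G_{x+v}-\mathcal G_x+\mathcal G_{x'-v}-\mathcal G_{x'}\|_{(2)}\le C\kappa .$$

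*Proof.* Let $z_0$ be the center of $Q$, and let $\ell'\in(\ell/4,\ell/2]$ be a power of two. Choose signs so that the points $z_i=z_0\pm\ell'e_i$, $1\le i\le d$, lie in $[0,1)^d$. Let $E$ be the event that $\ell\ge h$ and $|b+Mz_i|\le1$ for all $0\le i\le d$. It is determined by $(t_k,Y_k)_k$, and on it $\|M\|\le C/\ell$.

For $x\in Q$ and $\ell\ge h$, we have $\int g_x^2/g_{z_i}\le C$. Apply Cauchy–Schwarz and rare clipping at $z_i$, separately for each of the $O(\log n)$ possible values of $\ell'$. This gives

$$\Pr\nolimits_x(E^c)\le\Pr(\ell<h)+Cn^{-3}\log n\le C\kappa,$$

because $\kappa\ge h^2$.

Let $\tilde\Gamma$ be a smooth radial map that is the identity on the unit ball and is bounded together with its first two derivatives. For $|F|\le1$ and $x\in Q$,

$$\int F\,d\mathcal G_x=\Phi(x)+O(\kappa),\qquad \Phi(x)=\mathbb E_t\int 1_E\,F(\tilde\Gamma(b+Mx))\,g_x(y)\,dy .$$

We have $\int|\nabla_x^ig_x|\le C\ell^{-i}$. If $F$ has $i\in\{1,2\}$ derivatives bounded by one, the product rule gives

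$$h^i\|\nabla^i\Phi\|\le C\,\mathbb E[1_{\ell\ge h}(h/\ell)^i]\le C\kappa^{i/2}.$$

Both claims follow from Taylor's formula. In the second, the linear terms cancel. □

### B.3 Lower Bounds in Theorems 8 and 9

Write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. The distance $H$ is a metric and does not increase under post-processing.

**Lemma 12.** *Let $\lambda,\lambda'$ be laws on the ball of radius $2$ in any dimension, and let $\sigma\ge1$. Then*

$$H\big(\lambda*\mathcal N(0,\sigma^2I),\ \lambda'*\mathcal N(0,\sigma^2I)\big)\le C\sigma^{-1}\|\lambda-\lambda'\|_{(2)} .$$

*Proof.* Let $\phi_v$ be the density of $\mathcal N(v,\sigma^2I)$, and let $m$ be the mean of $\lambda$. By Jensen's inequality, $\int\phi_v\,\lambda(dv)\ge e^{-2}\phi_m$. Hence

$$H\le C\Big\|\int\Psi\,d(\lambda-\lambda')\Big\|_{L^2(\phi_m)},\qquad \Psi(v)=\phi_v/\phi_m-1.$$

The identity $\langle\Psi(v),\Psi(v')\rangle=e^{\langle v-m,v'-m\rangle/\sigma^2}-1$ shows that $\Psi$ and its first two derivatives have norm at most $C/\sigma$ for $|v|\le3$. Pair $\Psi$ with a unit vector of $L^2(\phi_m)$ and multiply by a smooth radial cutoff to obtain a test function. □

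**Lemma 13.** *Let $P,P'$ be laws of a finite sequence with positive conditional densities. Let $H_j$ be the Hellinger distance between their $j$-th conditional laws, and put $\Sigma=\sum_jH_j^2$. Then*

$$\mathrm{TV}(P,P')\le1/5+P(\Sigma>1/200).$$

*Proof.* Let $P''$ use the kernel of $P'$ at step $j$ if $\sum_{i\le j}H_i^2\le1/200$, and the kernel of $P$ otherwise. The affinity $\int\sqrt{dP\,dP''}$ is the expected product of the conditional affinities, under the normalized geometric means of the kernels. That product is at least $1-1/200$. Therefore $\mathrm{TV}(P,P'')\le1/10$. Finally,

$$\mathrm{TV}(P'',P')\le P''(\Sigma>1/200)\le P(\Sigma>1/200)+1/10.\qquad\square$$

**The hard family.** The lower bound $cn^{-\beta/(2\beta+d)}$ is classical and needs no privacy [20]. For the other terms, take $\gamma=\gamma_a$ in Theorem 8 and $\gamma=1$ in Theorem 9. The equation $n\epsilon h^{\beta+d}\tau(h)^\gamma=1$ has the solution

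$$h_\gamma=\max\{(n\epsilon)^{-1/(\beta+d)},\ (n\epsilon K^\gamma)^{-1/(\beta+d+2a\gamma)}\}\in[1/n,1]. \tag{6}$$

Put $h=1/\lceil1/h_\gamma\rceil$ and $\alpha=c_0h^\beta/\log n$, with $c_0$ small.

Fix a smooth probability density $\psi^0$ with compact support in $(1/3,2/3)\times(0,1)^{d-1}$. Let $\psi^1$ be the average of its translates by $\pm e_1/3$. For a cube $Q$ with lowest corner $x_Q$, put $\psi_Q^i(x)=\psi^i((x-x_Q)/h)$. For a vector $\omega$ with one bit per cube, define

$$p_\omega=1-\alpha+\alpha\sum_Q\psi_Q^{\omega_Q}.$$

These densities satisfy Assumption 4. The total variation distance between two of them is $\alpha h^d$ times the number of differing bits.

Let $P_\omega$ be the law of the observations, and let $\omega^Q$ be $\omega$ with bit $Q$ flipped. By Assouad's lemma, the risk is at least

$$\frac\alpha4\Big(1-\operatorname*{avg}_{\omega,Q}\mathrm{TV}(P_\omega,P_{\omega^Q})\Big). \tag{7}$$

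We will show that the average is at most $1/2$.

Couple the datasets under $\omega$ and $\omega^Q$ so that $m_Q\sim\mathrm{Bin}(n,\alpha h^d)$ records move inside $Q$. Each moves by $\pm he_1/3$, with independent fair signs. Write $m=n\alpha h^d$. By (6),

$$m\epsilon\,\tau(h)^\gamma\log n\le c_0. \tag{8}$$

Condition on both datasets and on the procedure's own randomness. Let $\Sigma_Q$ be the sum in Lemma 13 for the two resulting laws. By convexity of total variation, it suffices to show that $\operatorname{avg}_Q\Pr(\Sigma_Q>1/200)\le0.3$ for every $\omega$. Here the observations are generated from the dataset under $\omega$, which we take to be the same for all $Q$.

**Arbitrary procedures.** Fix a step and a history, and move one record from $x$ to $x'$. Under Poisson sampling, remove the independent contributions of all other records, which can only increase $H$. Under either sampling scheme, the remaining noiseless sums have norm at most one, and their laws differ by $q(\mathcal G_{x'}-\mathcal G_x)$.

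Lemma 12 and the triangle inequality give

$$H_j\le C(q/\sigma)\,m_Q\operatorname{osc}_j(Q).$$

Lemma 7 holds for every history. Together with Lemma 3 and (8), it yields

$$\operatorname*{avg}_Q\mathbb E\big[\Sigma_Q1_{m_Q\le100m}\big]\le Cm^2\epsilon^2\tau(h)^{2\gamma_a}\log^2n\le Cc_0^2 .$$

Since $\Pr(m_Q>100m)\le0.01$, Markov's inequality finishes this case.

**Procedures that rarely clip.** Pair records that move in opposite directions. The number $r_Q$ left unpaired satisfies $\mathbb Er_Q^2=m$.

For a pair of moves $x_1\to x_1'$ and $x_2\to x_2'$, put $D_i=\mathcal G_{x_i'}-\mathcal G_{x_i}$. With singleton batches, the law of the noiseless sum changes by $q(D_1+D_2)$. With Poisson batches, the law of the pair's total contribution changes by

$$q(D_1+D_2)*\big((1-q)\delta_0+q\mathcal G_{x_1}\big)+q^2D_1*(\mathcal G_{x_2'}-\mathcal G_{x_1}).$$

Integrating one variable at a time shows that $\|D*D'\|_{(2)}\le\|D\|_{(1)}\|D'\|_{(1)}$. By Lemma 11, either change has $\|\cdot\|_{(2)}$ at most $Cq\kappa$. Therefore

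$$H_j\le C(q/\sigma)(m_Q\kappa+r_Q\sqrt\kappa).$$

Using Lemma 3, (8) and $\epsilon,\kappa\le1$, we obtain $\mathbb E\Sigma_Q\le C\epsilon^2(m^2\kappa^2+m\kappa)\le Cc_0$. Markov's inequality applies again.

In both cases (7) is at least $ch_\gamma^\beta/\log n$, as required. □

For an unrestricted $(\epsilon,\delta)$-DP algorithm, the same coupling gives $\mathrm{TV}(P_\omega,P_{\omega^Q})\le3m\epsilon$. With $h\asymp(n\epsilon)^{-1/(\beta+d)}$, this recovers the lower bound $R_*$ for our class, up to logarithms.

### B.4 Upper Bound in Theorem 8

Use the calibration of Lemma 3. If $T=0$, the claimed bound is trivial. Set $h=\max\{n^{-1/(2\beta+d)},h_{\gamma_a}\}$. Choose a second scale

$$s=\max\{h,K^{-1/(2a)}\}\ \text{ if }a\ge1/4,\qquad s=h\ \text{ otherwise}.$$

In both cases $\tau(s)\sqrt{h/s}=\tau(h)^{\gamma_a}$.

**Step 1: the clipped gradient is a square wave.** At each step, independently draw $\xi$ uniformly from the ball of radius $1/s$ and $\varphi$ uniformly from $[0,1)$. Put

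$$u(y)=\langle\xi,y\rangle+\varphi,\qquad S(x)=\operatorname{sign}\sin(2\pi u(x)).$$

Let $\iota(y)$ be the integer nearest to $2u(y)$. Use the one-parameter network

$$f_\theta(t,y)=\Big(\frac{u(y)-\iota(y)/2}{\sqrt t\,|\xi|^2}+\theta(-1)^{\iota(y)}\Big)\xi$$

at $\theta=0$, with weight $w(t)=n^{2C_1}K\sqrt t\,1_{t\le t_*}$. Here $C_1$ is a large constant and $t_*=cs^2/\log n$. From (1),

$$G(x)=n^{2C_1}\sum_{k:\,t_k\le t_*}(-1)^{\iota(Y_k)}\big(u(x)-\iota(Y_k)/2\big).$$

For small $c$, two properties hold with probability $1-O(n^{-C_1})$. First, $|u(Y_k)-u(x)|<1/4$ for every term in the sum. Second, $u(x)$ is at distance at least $n^{-C_1}$ from $\mathbb Z/2$.

On this event $|u(x)-\iota(Y_k)/2|<1/2$, so every term has sign $S(x)$ and size at least $n^{-C_1}$. For either $\Gamma$, therefore,

$$\mathbb E\big|\Gamma(G(x))-S(x)1_{\min_kt_k\le t_*}\big|\le Cn^{-C_1}. \tag{9}$$

Since $2\beta+d>1$, we have $t_*/2\ge n^{-2}$ for large $n$. Assumption 6 then gives

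$$\rho:=\Pr(\min_kt_k\le t_*)\ge c\,\tau(s)/\log^3n.$$

**Step 2: inverting square waves.** Let $\hat\chi$ be smooth, even, supported in the unit ball and equal to one near the origin. Define

$$\chi_h(z)=\int\hat\chi(h\zeta)\cos(2\pi\langle\zeta,z\rangle)\,d\zeta.$$

This kernel decays rapidly at scale $h$, has integral one, and has vanishing moments of every positive order.

Let $I$ be the set of odd integers in $[s/h,4s/h]$, and let $v_s$ be the volume of the ball of radius $1/s$. Put

$$W(y)=\frac{\pi v_s}{2|I|}\sum_{i\in I}i^{d+1}\hat\chi(hi\xi)\sin(2\pi i\,u(y)).$$

For an odd integer $i$, the Fourier series of the square wave gives

$$\mathbb E_\varphi\big[S(x)\sin(2\pi i\,u(y))\big]=\frac2{\pi i}\cos(2\pi i\langle\xi,x-y\rangle).$$

The support of $\hat\chi(hi\,\cdot)$ lies in the ball of radius $1/s$. Changing variables to $\zeta=i\xi$ yields $\mathbb E[S(x)W(y)]=\chi_h(x-y)$. The sines are orthogonal in $\varphi$, so

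$$\mathbb EW(y)^2\le Cs^{-2d}(s/h)^{2d+1}=Ch^{-2d}s/h .$$

**Step 3: the estimator.** Let $W_j$ be the function $W$ at step $j$. For $y\in[0,1)^d$, set

$$\tilde p(y)=\frac1{\rho T}\sum_{j=1}^TO_j\sum_{z\in\{-1,0,1\}^d}W_j(y+z).$$

Given the data, the summands are independent, and the variance of $\tilde p(y)$ is at most $C\sigma^2h^{-2d}(s/h)/(\rho^2T)$. By (9) with $C_1$ large, its conditional mean is

$$\frac1n\sum_{i=1}^n\sum_z\chi_h(X_i-y-z)+O(1/n).$$

This kernel estimator has variance $O(1/(nh^d))$. Its bias is $O(h^\beta)$, by periodicity, Taylor's formula and the decay of $\chi_h$. Consequently,

$$\mathbb E\|\tilde p-p\|_1=\tilde O\Big(h^\beta+\frac1{\sqrt{nh^d}}+\frac1{n\epsilon h^d\tau(h)^{\gamma_a}}\Big)=\tilde O(h^\beta).$$

Let $\hat p$ be the normalized positive part of $\tilde p$, or the uniform density if that part is zero. This at most doubles the $L^1$ error, and $h^\beta\le R(\gamma_a)$. □

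### B.5 Upper Bound in Theorem 9

Use the calibration of Lemma 3, and set $h=\max\{n^{-1/(2\beta+d)},h_1\}$ with $h_1$ from (6). We may assume that $T\ge1$ and that $h$ is below a small constant, since otherwise the bound is trivial.

**The network.** Let $V$ be the space of real trigonometric polynomials with mean zero and degree at most $1/h$ in each variable, equipped with the $L^2$ norm. Then $\dim V\le Ch^{-d}$. Put $p_\theta=1+\theta$ and

$$\Theta=\{\theta\in V:\ 1/(2L)\le p_\theta\le2L\}.$$

This set is closed and convex. By Jackson's approximation theorem, it contains a $\theta^*$ with $\|p_{\theta^*}-p\|_\infty\le Ch^\beta$.

Write $P_tg(x)=\mathbb Eg(x+\sqrt tZ)$ and $\bar t=\log n$. Define

$$f_\theta(t,y)=-\sqrt t\,\nabla\log P_tp_\theta(y),\qquad w_0(t)=\frac{1_{h^2\le t\le\bar t}}{t\,\nu'(t)} . \tag{10}$$

Let $G_0$ be the gradient (1) with weight $w_0$.

**Step 1: the mean gradient.** Put $U_t=\log P_tp_\theta$. The heat equation gives

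$$\frac d{dt}P_tU_t=P_t\big(\Delta U_t+\tfrac12|\nabla U_t|^2\big).$$

By Gaussian integration by parts, the expected loss of a record $x$ equals, up to a constant independent of $\theta$,

$$\int_{h^2}^{\bar t}P_t\big(\Delta U_t+\tfrac12|\nabla U_t|^2\big)(x)\,dt=P_{\bar t}U_{\bar t}(x)-P_{h^2}U_{h^2}(x).$$

Let $p_n$ be the empirical measure, and let $\bar G(\theta)$ be the mean of $G_0$ over a uniform record and its draws. Put $u=\theta-\theta^*$. Since $\int u=0$ and $\|P_{\bar t}u\|_\infty\le Cn^{-1}\|u\|$,

$$\langle\bar G(\theta),u\rangle=\int\frac{P_{h^2}(p_\theta-p_n)\,P_{h^2}u}{P_{h^2}p_\theta}+O(\|u\|/n).$$

On $V$ we have $c\|u\|\le\|P_{h^2}u\|\le\|u\|$. Write $p_\theta-p_n=u+(p_{\theta^*}-p_n)$ and apply Young's inequality to get

$$\langle\bar G(\theta),u\rangle\ge c\|u\|^2-Ce_n^2,\qquad e_n:=\|P_{h^2}(p_{\theta^*}-p_n)\|+1/n. \tag{11}$$

This holds for every dataset and every $\theta\in\Theta$. By Parseval's identity, $\mathbb Ee_n^2\le C(h^{2\beta}+1/(nh^d))$.

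**Step 2: the size of the gradient.** For $v\in V$, Cauchy–Schwarz on the Fourier series gives

$$\|P_tv\|_\infty+\sqrt t\,\|\nabla P_tv\|_\infty\le Ct^{-d/4}\|v\|.$$

Also $\sqrt t\,\|\nabla P_tp_\theta\|_\infty\le C$. Thus $|f_\theta|\le C$ and $\|\partial_\theta f_\theta\|\le Ct^{-d/4}$ on $\Theta$. With $\zeta(t)=t^{-d/4}w_0(t)$, it follows that

$$|G_0|\le\frac CK\sum_k\zeta(t_k)(1+|Z_k|).$$

We have $\mathbb E\zeta\le Ch^{-d/2}$, and Assumption 6 gives $\zeta\le Ch^{-d/2-2a}\log^2n$. Apply Bernstein's inequality to the $\zeta(t_k)$, and then Gaussian concentration given the $t_k$. For any fixed $C_1$, and uniformly in $x$ and $\theta\in\Theta$,

$$\Pr(|G_0|>B)\le n^{-C_1},\qquad B:=Ch^{-d/2}\tau(h)^{-1}\log^4n .$$

Use the weight $w=w_0/B$. For $C_1\ge6$, the procedure rarely clips. Since $\mathbb E|G_0|^2$ is at most a fixed power of $n$, for large $C_1$ the mean of $B\,\Gamma(G_0/B)$ is within $1/n$ of $\bar G(\theta)$. It therefore also satisfies (11), with some constant $c_1>0$ in place of $c$.

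**Step 3: training and sampling.** Start at $\theta_1=0$ and run

$$\theta_{j+1}=\operatorname{Proj}_\Theta(\theta_j-\eta_jBO_j),\qquad \eta_j=\frac1{c_1(j+1)} .$$

Let $D_j$ be the expectation of $\|\theta_j-\theta^*\|^2$ given the data. Projection is nonexpansive, so

$$D_{j+1}\le(1-2c_1\eta_j)D_j+C\eta_je_n^2+C\eta_j^2B^2\sigma^2h^{-d}.$$

Induction gives $D_{T+1}\le Ce_n^2+CB^2\sigma^2h^{-d}/T$. Hence

$$\mathbb E\|p_{\theta_{T+1}}-p\|=\tilde O\Big(h^\beta+\frac1{\sqrt{nh^d}}+\frac1{n\epsilon h^d\tau(h)}\Big)=\tilde O(R(1)).$$

Finally, run the reverse diffusion on the torus with $\theta=\theta_{T+1}$:

$$d\bar Y_r=-\frac{f_\theta(\bar t-r,\bar Y_r)}{\sqrt{\bar t-r}}\,dr+d\bar W_r,\qquad 0\le r<\bar t,$$

where $\bar W$ is a Brownian motion. Its drift is the exact score of $P_{\bar t-r}p_\theta$. Started from $P_{\bar t}p_\theta$, it ends with law $p_\theta$. Starting from the uniform law changes the final law by $O(1/n)$ in total variation. □

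### B.6 Proof of Corollary 10

For the first part, $2a\gamma_a=1/2$, and the lower bound of Section B.3 uses only Assumptions 4 and 5.

For the upper bound, repeat Section B.4 with $s=5\sqrt d$, $t_*=\infty$, and the constant $\iota(0)$ in place of $\iota(y)$. Every $x\in[0,1)^d$ satisfies $|u(x)-u(0)|\le1/5$. Thus (9) holds with $\rho=1$ for any schedule. The resulting error is

$$\tilde O\Big(h^\beta+\frac1{\sqrt{nh^d}}+\frac1{n\epsilon h^{d+1/2}}\Big),$$

which gives the stated rate.

For the second part, the condition on $\epsilon$ implies $R_*\asymp(n\epsilon)^{-\beta/(\beta+d)}$. For any fixed $\gamma>0$, comparing exponents shows that $R(\gamma)=\tilde O(R_*)$ exactly when $K\ge(n\epsilon)^{2a/(\beta+d)}/\operatorname{polylog}n$. Theorem 8 gives necessity, and Theorem 9 gives sufficiency. □
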